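# A Sharp Low-Degree Threshold on the Number of Sensors for Joint Support Recovery

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study how many sensors a multiple sensor system needs when its decoder cannot search over all support sets. Each sensor takes $M$ Gaussian measurements of a length-$N$ signal, with noise variance $\sigma^2\le N$. The signals share a uniformly random support of size $K=N^{\theta+o(1)}$, where $0<\theta<1$. For independent standard Gaussian coefficients, and $\alpha=M/(K+\sigma^2)$ bounded away from zero and infinity, we find a sharp threshold at**

$$S^*=\frac{2\ln(N/K)}{\alpha-\ln(1+\alpha)}$$

**sensors. Above it, a matched filter recovers the support up to $o(K)$ errors, and a polynomial-time decoder recovers it exactly if $M\ge K$ and $\sigma^2=o(K)$. Below it, polynomial decoders of degree up to a small power of $N$ are asymptotically no better in mean squared error than the empty estimate. For $M=K+1$ and no noise, the threshold is about $6.52\ln(N/K)$, although exhaustive search needs only one sensor. The results extend to subgaussian coefficients. For one sensor and coefficients of modulus one, they give the low-degree recovery threshold $M=2(K+\sigma^2)\ln(N/K)$ for every $\theta$. The lower bounds concern low-degree decoders, not all polynomial-time algorithms.**

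Keywords–Multiple Sensor System, Compressive Sensing, Support Recovery, Low-Degree Polynomials, Per-Sensor Measurements

## I. INTRODUCTION

In a multiple sensor system (MSS), several sensors observe sparse signals whose non-zero coefficients occupy the same locations. Each sensor compresses its signal with its own random matrix. A central unit then estimates the shared support set from all of the compressed signals.

Adding sensors lowers the number of measurements that each must transmit. Park, Jang and Lee [1] showed that $K+1$ noisy measurements per sensor suffice as the number of sensors grows, under a condition on the noise variance. They also bounded the number of additional sensors needed when the noise increases.

Their jointly typical decoder examines all $\binom NK$ candidate sets, which a practical central unit cannot do. This restriction changes the question. Without noise, exhaustive search finds the support from $K+1$ measurements at a single sensor, so the only remaining purpose of the other sensors is to make decoding tractable. We ask how many sensors this takes, and how the number depends on the noise.

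Unconditional average-case lower bounds against all polynomial-time algorithms are beyond current techniques. We therefore use a standard restricted model, estimation by low-degree polynomials [8]. We enlarge it by letting the estimate for each index depend arbitrarily on the received vectors and on that index's own matrix columns.

For Gaussian sensing matrices, subgaussian coefficients and $K=N^{\theta+o(1)}$, we determine the threshold in this model, including its constant. It is governed by a single-index likelihood ratio. Above the threshold, deciding each index from its own matched-filter outputs succeeds. Below it, combining the other columns through polynomials of degree up to a small power of $N$ does not help.

The lower bound is the main contribution. Its proof removes one column at a time, as in the cavity method [12], and proceeds by induction on the degree. Suppose that polynomials of degree $d-1$ cannot locate the support. Then the gradient of a polynomial of degree $d$ is almost orthogonal to the signal. Its second moment therefore barely changes when one column's contribution is removed from the received vectors. This shows that polynomials of degree $d$ cannot locate the support either.

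Section II gives the system model. Section III defines the decoders and events and proves the supporting results. Section IV presents the theorems and compares them with earlier work. Section V concludes.

## II. SYSTEM MODEL

There are $S$ sensors with signals $\mathbf x_s\in\mathbb R^N$. Their common support set $\mathcal I$ is a uniformly random $K$-subset of $[N]=\{1,\dots,N\}$, and $v_j$ is the indicator of $j\in\mathcal I$. The central unit knows the matrices $\mathbf F_s\in\mathbb R^{M\times N}$ and receives

$$\mathbf r_s=\mathbf F_s\mathbf x_s+\mathbf n_s,\qquad s=1,\dots,S. \tag{1}$$

The entries of the $\mathbf F_s$ are i.i.d. $\mathcal N(0,1)$, and those of the $\mathbf n_s$ are i.i.d. $\mathcal N(0,\sigma^2)$. The matrices, noise and signals are independent. By *column $j$* we mean the collection of the $j$th columns of all $S$ matrices. It is *active* if $j\in\mathcal I$.

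For $j\in\mathcal I$, the vectors $(x_1(j),\dots,x_S(j))$ are independent copies of a random vector $\mathbf a\in\mathbb R^S$. The coordinates of $\mathbf a$ may be dependent. Put

$$V=K+\sigma^2,\qquad V_s=\|\mathbf x_s\|^2+\sigma^2,\qquad \alpha=M/V .$$

We let $N\to\infty$ and assume the following throughout.

* **(A1)** $K=N^{\theta+o(1)}$ for a fixed $\theta\in(0,1)$, and $0\le\sigma^2\le N$. The numbers $S$, $\alpha$ and $1/\alpha$ are at most $N^{o(1)}$.
* **(A2)** Each $a_s$ is almost surely non-zero, $\mathbb E a_s^2=1$, and $\mathbb E\exp(c_0a_s^2)\le2$ for a fixed $c_0>0$.

The letters $c,C$ denote positive constants independent of $N$. Inequalities are asserted for sufficiently large $N$.

Let $\mathbf Z\sim\mathcal N(0,\mathbf I_S)$ be independent of $\mathbf a$. The log-likelihood ratio of $\sqrt\alpha\,\mathbf a+\mathbf Z$ against $\mathbf Z$ is

$$\ell(\mathbf z)=\ln\mathbb E_{\mathbf a}\exp\left(\sqrt\alpha\langle\mathbf a,\mathbf z\rangle-\tfrac\alpha2\|\mathbf a\|^2\right). \tag{2}$$

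This function is convex. Jensen's inequality and completion of the square give

$$|\ell(\mathbf z)|\le\|\mathbf z\|^2+\alpha S. \tag{3}$$

Hence $\ell$ is $N^{o(1)}$-Lipschitz on every ball of radius $N^{o(1)}$ about the origin.

## III. LOW-DEGREE DECODERS AND EVENTS

**Definition 1:** A decoder is a family of real measurable functions $g_1,\dots,g_N$ of the received vectors and sensing matrices. It has *degree at most $D$* if, whenever the received vectors and column $j$ are fixed, $g_j$ is a polynomial of degree at most $D$ in the entries of the other columns. Its error is

$$\mathrm{err}(g)=\frac1K\sum_{j=1}^N\mathbb E(g_j-v_j)^2 .$$

This class contains all polynomials of degree at most $D$ in the data. The empty estimate $g=0$ has error one.

From here through Proposition 1, we assume that for a fixed $\gamma\in(0,1)$,

$$\Pr\left\{\ell(\sqrt\alpha\,\mathbf a+\mathbf Z)>(1-\gamma)\ln(N/K)\right\}\le N^{-\gamma}. \tag{4}$$

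We set

$$\delta=\frac{\gamma\theta(1-\theta)}5,\quad D=\lfloor N^{\delta/2}\rfloor,\quad B=\ln N,\quad \varepsilon=K^{-1/4},\quad \kappa=\frac{B^2}{\sqrt{\min(M,V)}} ,$$

and $\kappa_*=(D+2)\kappa$. Then

$$D\le K^{1/10},\qquad DK/N\to0,\qquad \kappa_*\le\varepsilon,\qquad SM\kappa_*^2\le D^2N^{o(1)}.$$

We first describe the system when the received vectors are fixed and some columns have been removed. Let $\mathcal J\subseteq[N]$, let $1\le k\le|\mathcal J|$, and let $\mathbf y=(\mathbf y_s)$ be non-zero vectors in $\mathbb R^M$. Draw signals as in Section II, with a uniform $k$-subset of $\mathcal J$ as their support. Draw noise vectors and standard Gaussian matrices $\mathbf U_s$ with columns indexed by $\mathcal J$. Put

$$\mathbf F_s=\mathbf U_s+(\mathbf y_s-\mathbf U_s\mathbf x_s-\mathbf n_s)\mathbf x_s^{\mathrm T}/V_s . \tag{5}$$

Given the signals, this is the conditional law of the sensing matrix given $\mathbf r_s=\mathbf y_s$. Its rows are independent and have covariance $\mathbf I-\mathbf x_s\mathbf x_s^{\mathrm T}/V_s$. We write $P$ for the probability law of this construction.

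Let $\phi_b$ be the density of $\mathcal N(0,b\mathbf I_M)$. Put $t_s=V/V_s$ and $\omega_s=\|\mathbf y_s\|^2/(MV)$. Define a finite measure $Q=Q_{\mathbf y,k,\mathcal J}$ by $Q[\Phi]=\mathbb E_P[w\Phi]$, where

$$w=\prod_s\frac{\phi_{V_s}(\mathbf y_s)}{\phi_V(\mathbf y_s)}=\prod_s\exp\left\{\frac M2\big(\ln t_s-\omega_s(t_s-1)\big)\right\}. \tag{6}$$

Expectations in the original model are then

$$\mathbb E\,\Phi=\int Q_{\mathbf y,K,[N]}[\Phi]\prod_s\phi_V(\mathbf y_s)\,d\mathbf y . \tag{7}$$

For a column $\mathbf f=(\mathbf f_s)$, write $\mathbf{af}=(a_s\mathbf f_s)$ and

$$\Lambda_{\mathbf y}(\mathbf a,\mathbf f)=\prod_s\frac{\phi_V(\mathbf y_s-a_s\mathbf f_s)}{\phi_V(\mathbf y_s)} .$$

In $\mathbb E_{\mathbf a,\mathbf f}$ and $\mathbb E_{\mathbf f}$, the column $\mathbf f$ is standard Gaussian and independent of $\mathbf a$.

**Lemma 1:** For $2\le k<|\mathcal J|$, $j\in\mathcal J$ and $\Phi\ge0$,

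$$Q_{\mathbf y,k,\mathcal J}[v_j\Phi]=\frac k{|\mathcal J|}\,\mathbb E_{\mathbf a,\mathbf f}\Big[\Lambda_{\mathbf y}(\mathbf a,\mathbf f)\,Q_{\mathbf y-\mathbf{af},\,k-1,\,\mathcal J\setminus j}[\Phi]\Big], \tag{8}$$

$$Q_{\mathbf y,k,\mathcal J}[(1-v_j)\Phi]=\Big(1-\frac k{|\mathcal J|}\Big)\mathbb E_{\mathbf f}\,Q_{\mathbf y,k,\mathcal J\setminus j}[\Phi]. \tag{9}$$

On the right, column $j$ is fixed at $\mathbf f$. Its coefficients are $\mathbf a$ in (8) and zero in (9).

*Proof:* Fix signals for which $j$ is active. The joint density of the $j$th column of $\mathbf F_s$ and $\mathbf r_s$ is $\phi_1(\mathbf f_s)\phi_{V_s-a_s^2}(\mathbf y_s-a_s\mathbf f_s)$. Given both, the other columns follow (5) with received vector $\mathbf y_s-a_s\mathbf f_s$. Dividing by $\phi_V(\mathbf y_s)$ and averaging over the signals gives (8). An inactive column is standard Gaussian and independent of the rest, which gives (9). ∎

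**Definition 2:** The triple $(\mathbf y,k,\mathcal J)$ has *level $i$* if

$$K-i\le k\le K,\qquad |\mathcal J|\ge N-2i,\qquad \max_s|\omega_s-1|\le(i+1)\kappa .$$

Given $\mathbf y$ and a column $\mathbf f$, put $z_s=\langle\mathbf y_s,\mathbf f_s\rangle/\|\mathbf y_s\|$. The pair $(\mathbf a,\mathbf f)$ is *good for $\mathbf y$* if $\ell(\mathbf z)\le(1-\gamma)\ln(N/K)+1$ and, for every $s$,

$$|a_s|\le B,\qquad |z_s|\le2B(1+\sqrt\alpha),\qquad \big|\|\mathbf f_s\|^2/M-1\big|\le\varepsilon .$$

An active column is good if it forms a good pair with its coefficients, and *bad* otherwise. Let $\bar v_j$ indicate that column $j$ is active and good.

The levels are nested. We use only levels up to $D+1$, and all estimates below are uniform over these triples. For a good pair,

$$\ln\Lambda_{\mathbf y}(\mathbf a,\mathbf f)=\sqrt\alpha\langle\mathbf a,\mathbf z\rangle-\tfrac\alpha2\|\mathbf a\|^2+o(1).$$

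Together with (2) and the bound on $\ell(\mathbf z)$, this gives

$$L_{\mathbf y}(\mathbf f):=\mathbb E_{\mathbf a}\big[\Lambda_{\mathbf y}(\mathbf a,\mathbf f)\,1\{(\mathbf a,\mathbf f)\text{ good}\}\big]\le N^{1-\delta}/K. \tag{10}$$

We define the *regular event* $\mathcal R$ by three conditions.

* **(R1)** $|V_s/V-1|\le\varepsilon$ for every $s$.
* **(R2)** At most $KN^{-\delta}$ active columns are bad, and $\sum_{j\text{ bad}}x_s(j)^2\le KN^{-\delta}$ for every $s$.
* **(R3)** The average of $L_{\mathbf y}$ over the inactive columns in $\mathcal J$ is at least $1/2$.

**Lemma 2:** At level $D+1$, $P(\mathcal R^c)\le\exp(-K^{0.4})$.

*Proof:* Bernstein's inequality shows that (R1) fails with probability at most $2Se^{-c\sqrt K}$.

For a standard Gaussian column $\mathbf u$, put $\zeta_s=\langle\mathbf y_s,\mathbf u_s\rangle/\|\mathbf y_s\|$. Call $(\mathbf a,\mathbf u)$ *typical* if $\ell(\sqrt\alpha\,\mathbf a+\boldsymbol\zeta)\le(1-\gamma)\ln(N/K)$ and, for every $s$,

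$$|a_s|\le B,\qquad|\zeta_s|\le B,\qquad\big|\|\mathbf u_s\|^2/M-1\big|\le\varepsilon/2 .$$

By (4) and (A2), this has probability at least $1-2N^{-\gamma}$. By the Lipschitz property of $\ell$, the pair $(\mathbf a,\mathbf f)$ is good whenever $(\mathbf a,\mathbf u)$ is typical and, for every $s$,

$$|z_s-\sqrt\alpha\,a_s-\zeta_s|\le\varepsilon N^{o(1)},\qquad\|\mathbf f_s-\mathbf u_s\|\le N^{o(1)}. \tag{11}$$

We next prove (R2). Given the signals, $\mathbf e_s=\mathbf U_s\mathbf x_s+\mathbf n_s$ is $\mathcal N(0,V_s\mathbf I)$. Except with probability $CSe^{-cM\varepsilon^2}$, all sensors satisfy

$$\|\mathbf e_s\|\le2\sqrt{MV_s},\qquad|\langle\mathbf e_s,\mathbf y_s\rangle|\le\varepsilon\sqrt{MV_s}\,\|\mathbf y_s\| .$$

Under these bounds and (R1), formula (5) gives (11) for every active column whose coefficients and column of $\mathbf U$ form a typical pair.

These $k$ pairs are independent. A binomial tail bound shows that more than $KN^{-2\delta}$ are atypical with probability at most $\exp(-KN^{-2\delta})$. Moreover, (A2) gives

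$$\mathbb E\exp\big(\tfrac{c_0}2a_s^2\,1\{|a_s|>B\}\big)\le1+1/N .$$

Thus, except with probability $CS\exp(-cKN^{-2\delta})$, the coefficients exceeding $B$ in modulus have total energy at most $KN^{-2\delta}$ at every sensor. The bad columns then have energy at most $(B^2+1)KN^{-2\delta}$, and (R2) follows.

For (R3), fix $\mathbf a$ with $\max_s|a_s|\le B$. Weighting the standard Gaussian law of $\mathbf f$ by $\Lambda_{\mathbf y}(\mathbf a,\mathbf f)$ gives a measure of mass

$$\prod_s\phi_{V+a_s^2}(\mathbf y_s)/\phi_V(\mathbf y_s)=1+o(1),$$

where we used the formula in (6). After normalization, this measure is the law of

$$\mathbf f_s=\sqrt{\frac V{V+a_s^2}}\,\mathbf u_s+\frac{a_s\mathbf y_s}{V+a_s^2}.$$

This column satisfies (11) when $(\mathbf a,\mathbf u)$ is typical. Hence $\mathbb E_{\mathbf f}L_{\mathbf y}(\mathbf f)\ge1-o(1)$. There are at least $N/2$ inactive columns, and they are independent. By (10) and the Chernoff bound, (R3) fails with probability at most $e^{-cK}$.

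The sum of these failure probabilities is at most $\exp(-K^{0.4})$. ∎

A polynomial could be very large on a rare event. The next lemma rules this out for $\mathcal R^c$, even when there is no noise.

**Lemma 3:** At level $D+1$, every polynomial $p$ of degree at most $D$ in the matrix entries satisfies

$$Q\Big[\Big(1+\sum_st_s\Big)p^2\,1_{\mathcal R^c}\Big]\le\exp(-K^{0.3})\,Q[p^2].$$

*Proof:* Regard all matrix entries as one vector $\mathbf F$. Let $\mathcal E$ be the event that $|V_s/V-1|\le\kappa_*$ for every $s$. Bernstein's inequality gives $P(\mathcal E)\ge1/2$. On $\mathcal E$, formula (6) gives $w\ge\exp(-D^2N^{o(1)})$. Therefore the norm $\|p\|_*=\mathbb E_P[p^2\mid\mathcal E]^{1/2}$ satisfies

$$\|p\|_*^2\le\exp(D^2N^{o(1)})\,Q[p^2]. \tag{12}$$

Let $p$ have degree $d$ and leading part $\langle\mathbf T,\mathbf F^{\otimes d}\rangle$, with $\mathbf T$ symmetric. Given the signals, $\mathbf F$ is Gaussian with covariance $\mathbf I-\mathbf R$. The matrix $\mathbf R$ is positive semidefinite and is bounded above by the coordinate projection onto the active columns. Since $\mathcal E$ is invariant under permutations of the columns,

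$$\mathbb E_P[\mathbf R\mid\mathcal E]\preceq(k/|\mathcal J|)\,\mathbf I .$$

Given the signals, the component of $p$ of Hermite degree $d$ has second moment $d!\langle\mathbf T,(\mathbf I-\mathbf R)^{\otimes d}\mathbf T\rangle$. We also have $(\mathbf I-\mathbf R)^{\otimes d}\succeq\mathbf I-\sum_{l=1}^d\mathbf R_{(l)}$, where $\mathbf R_{(l)}$ acts on the $l$th tensor factor. Consequently,

$$\|p\|_*^2\ge\big(1-dk/|\mathcal J|\big)\|\mathbf T\|^2\ge\tfrac12\|\mathbf T\|^2 .$$

Gaussian moment bounds give $\mathbb E_P[\|\mathbf F\|^{2d}\mid\mathcal E]\le N^{Cd}$. Removing the leading part of $p$ thus increases its norm by a factor of at most $N^{CD}$. Repeating this for each degree bounds every coefficient tensor by $N^{CD^2}\|p\|_*$. By (12),

$$p(\mathbf F)^2\le\exp(D^2N^{o(1)})\,(1+\|\mathbf F\|)^{2D}\,Q[p^2]\quad\text{for every }\mathbf F. \tag{13}$$

Write $\mathbf n_s=\sigma\mathbf n_s'$, with $\mathbf n'_s$ standard Gaussian. In Frobenius norm, (5) gives $\|\mathbf F_s\|\le2\|\mathbf U_s\|+\|\mathbf n_s'\|+2\sqrt{Mt_s}$. For $0\le m\le D+1$, direct maximization gives

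$$\sup_{t>0}\ t^m\exp\left\{\tfrac M2\big(\ln t-\omega_s(t-1)\big)\right\}\le\exp(CM\kappa_*^2).$$

It follows that

$$w\Big(1+\sum_st_s\Big)(1+\|\mathbf F\|)^{2D}\le\exp(D^2N^{o(1)})\,(1+\|\mathbf U\|+\|\mathbf n'\|)^{2D}. \tag{14}$$

By (13), (14) and the Cauchy–Schwarz inequality, the left side of the lemma is at most $\exp(D^2N^{o(1)})P(\mathcal R^c)^{1/2}Q[p^2]$. Lemma 2 and $D^2\le K^{0.2}$ finish the proof. ∎

We will prove the following statement by induction on $d=0,\dots,D$.

> **(H$_d$)** Let $(\mathbf y,k,\mathcal J)$ have level $D-d$, and let $j\in\mathcal J$. Let $g$ depend arbitrarily on column $j$ and be a polynomial of degree at most $d$ in the other columns. Then
> $$Q[\bar v_j\,g^2]\le32N^{-\delta}\,Q[g^2].$$

**Lemma 4:** Let $0\le d\le D$ and $i=D-d$. If $d\ge1$, assume (H$_{d-1}$). Let $(\mathbf y,k,\mathcal J)$ have level $i+1$, with $\max_s|\omega_s-1|\le(i+1)\kappa$. If $(\mathbf a,\mathbf f)$ is good for $\mathbf y$, then every polynomial $p$ of degree at most $d$ satisfies

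$$\tfrac12Q_{\mathbf y,k,\mathcal J}[p^2]\le Q_{\mathbf y-\mathbf{af},k,\mathcal J}[p^2]\le2Q_{\mathbf y,k,\mathcal J}[p^2].$$

*Proof:* Put $\mathbf y^\tau=\mathbf y-\tau\mathbf{af}$ for $0\le\tau\le1$. Since the pair is good,

$$|a_s\langle\mathbf f_s,\mathbf y_s^\tau\rangle|\le N^{o(1)}V,\qquad a_s^2\|\mathbf f_s\|^2\le N^{o(1)}V. \tag{15}$$

Along this path $\omega_s$ changes by at most $N^{o(1)}/M\le\kappa$. The whole path therefore has level $i+1$.

Fix $\tau$ and write $Q=Q_{\mathbf y^\tau,k,\mathcal J}$. Let $\nabla_sp$ be the matrix of derivatives of $p$ with respect to $\mathbf F_s$. Define

$$W(\tau)=Q[p^2],\qquad H=Q\big[\|\nabla p\|^2\big],\qquad H_x=Q\Big[\sum_s\|(\nabla_sp)\mathbf x_s\|^2/V_s\Big].$$

These quantities are finite by (14).

A polynomial $q$ of degree at most $d$ in standard Gaussian variables satisfies $\mathbb E\|\nabla q\|^2\le d\,\mathbb Eq^2$, by its Hermite expansion. Apply this given the signals, using the covariance of (5), and average with weight $w$. We obtain

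$$H-H_x\le d\,W(\tau). \tag{16}$$

Let $\mathbf h$ be a row of $\nabla_sp$. Splitting the active columns into those that are good and bad for $\mathbf y^\tau$ gives

$$\frac{\langle\mathbf h,\mathbf x_s\rangle^2}{V_s}\le2\sum_j\bar v_jh_j^2+2\|\mathbf h\|^2\,\frac{\sum_{j\text{ bad}}x_s(j)^2}{V_s}.$$

Each $h_j$ has degree at most $d-1$, so (H$_{d-1}$) bounds the first term. The last fraction is at most $2N^{-\delta}$ on $\mathcal R$ and at most one everywhere, so Lemma 3 bounds the second term. Summing over the rows and sensors gives $H_x\le70N^{-\delta}H$. With (16), this yields

$$H\le2D\,W(\tau),\qquad H_x\le140DN^{-\delta}\,W(\tau). \tag{17}$$

These bounds also hold for $d=0$, when $\nabla p=0$.

Differentiating (5) and (6) gives

$$W'(\tau)=Q\bigg[-2p\sum_s\frac{a_s\mathbf f_s^{\mathrm T}(\nabla_sp)\mathbf x_s}{V_s}+p^2\sum_sa_s\langle\mathbf f_s,\mathbf y_s^\tau\rangle\Big(\frac1{V_s}-\frac1V\Big)\bigg].$$

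Differentiation under the expectation is justified by (14), which holds uniformly along the path.

On $\mathcal R$, (15) and (R1) bound the two contributions by $N^{o(1)}\sqrt{WH_x}$ and $N^{o(1)}\varepsilon W$. On $\mathcal R^c$, the integrand has modulus at most $N^C(1+\sum_st_s)(p^2+\|\nabla p\|^2)$. Its contribution is $o(W)$ by Lemma 3 and (17). Hence

$$|W'(\tau)|\le\Big(N^{o(1)}\big(\sqrt{DN^{-\delta}}+\varepsilon\big)+o(1)\Big)W(\tau)=o(1)\,W(\tau).$$

Integrating over $[0,1]$ proves the lemma. ∎

**Proposition 1:** Under (4), statement (H$_d$) holds for every $0\le d\le D$.

*Proof:* By induction, Lemma 4 is available for degree $d$. Fix a triple of level $D-d$ and an index $j\in\mathcal J$. Put $\mathcal J'=\mathcal J\setminus j$.

We first compare the sparsities $k$ and $k-1$. Let $p$ be a polynomial of degree at most $d$ in the columns of $\mathcal J'$. Using $\sum_l\bar v_l\le k$, then (8) and Lemma 4, and finally (9), we obtain

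$$\begin{aligned}
Q_{\mathbf y,k,\mathcal J'}[p^2]&\ge\frac1k\sum_{l\in\mathcal J'}Q_{\mathbf y,k,\mathcal J'}[\bar v_l\,p^2]\\
&\ge\frac1{2|\mathcal J'|}\sum_{l\in\mathcal J'}\mathbb E_{\mathbf f}\Big[L_{\mathbf y}(\mathbf f)\,Q_{\mathbf y,k-1,\mathcal J'\setminus l}[p^2]\Big]\\
&=\tfrac12\,Q_{\mathbf y,k-1,\mathcal J'}\big[\bar L\,p^2\big].
\end{aligned}$$

In the second line, column $l$ is fixed at $\mathbf f$. In the third, $\bar L$ is the average of $L_{\mathbf y}$ over the inactive columns. By (R3) and Lemma 3,

$$Q_{\mathbf y,k-1,\mathcal J'}[p^2]\le8\,Q_{\mathbf y,k,\mathcal J'}[p^2]. \tag{18}$$

Now let $g_{\mathbf f}$ be the polynomial obtained by fixing column $j$ of $g$ at $\mathbf f$. We apply (8) and Lemma 4, then (10) and (18), and finally (9):

$$\begin{aligned}
Q_{\mathbf y,k,\mathcal J}[\bar v_jg^2]&\le\frac{2k}{|\mathcal J|}\,\mathbb E_{\mathbf f}\Big[L_{\mathbf y}(\mathbf f)\,Q_{\mathbf y,k-1,\mathcal J'}[g_{\mathbf f}^2]\Big]\\
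&\le\frac{16k}{|\mathcal J|}\,\frac{N^{1-\delta}}K\,\mathbb E_{\mathbf f}\,Q_{\mathbf y,k,\mathcal J'}[g_{\mathbf f}^2]\\
&=\frac{16k}{|\mathcal J|-k}\,\frac{N^{1-\delta}}K\,Q_{\mathbf y,k,\mathcal J}[(1-v_j)g^2].
\end{aligned}$$

Since $k\le K$ and $|\mathcal J|-k\ge N/2$, statement (H$_d$) follows. ∎

We now drop assumption (4). The last supporting result turns an almost correct support set into an exact one.

**Proposition 2:** Let the non-zero coefficients be i.i.d. copies of a fixed random variable $X$ satisfying (A2). Let $M\ge K$ and $\sigma^2=o(K)$. Suppose that some sensors have produced a set $\mathcal T$ with $|\mathcal T\triangle\mathcal I|/K\to0$ in probability. For every fixed $\eta>0$, a polynomial-time procedure using $S'=\lceil\eta\ln N\rceil$ further sensors finds $\mathcal I$ with probability tending to one.

*Proof:* Delete indices if necessary so that $|\mathcal T|\le K$. Condition on $\mathcal I$ and $\mathcal T$, with $|\mathcal I\setminus\mathcal T|=o(K)$. Keep the first $K$ measurements of each further sensor.

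Fix one such sensor, with received vector $\mathbf r$, and an index $j$, with column $\mathbf f$. Form a $K\times K$ matrix $\mathbf A$ from the columns in $\mathcal T\setminus j$, padded with independent Gaussian columns. For a small constant $\beta>0$, put $m=\lfloor\beta K\rfloor$. Let $\boldsymbol\Pi$ project onto the left singular vectors of $\mathbf A$ belonging to its $m$ smallest singular values. Compute

$$Y=\langle\boldsymbol\Pi\mathbf f,\boldsymbol\Pi\mathbf r\rangle/\|\boldsymbol\Pi\mathbf r\| .$$

If $j\notin\mathcal I$, then $\mathbf f$ is independent of $(\mathbf A,\mathbf r)$, so $Y\sim\mathcal N(0,1)$.

If $j\in\mathcal I$, write $\mathbf r=X\mathbf f+\mathbf A\mathbf x'+\mathbf e$. With probability tending to one, $\|\mathbf x'\|^2\le(1+o(1))K$. Given the coefficients, $\mathbf e$ is an independent isotropic Gaussian vector, whose variance per entry is $o(K)$ in probability.

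The empirical law of the singular values of $\mathbf A/\sqrt K$ converges to the density $\pi^{-1}\sqrt{4-u^2}$ on $[0,2]$ [14]. For small $\beta$, the $m$ smallest singular values of $\mathbf A$ are therefore at most $2\beta\sqrt K$ with probability tending to one. The right singular vectors are uniformly oriented, so

$$\|\boldsymbol\Pi\mathbf A\mathbf x'\|^2\le(4+o(1))\beta^2Km$$

with probability tending to one. Thus, with probability $1-o(1)$ uniformly in $j$, both $\|\boldsymbol\Pi\mathbf r\|$ and $\|\boldsymbol\Pi(\mathbf r-X\mathbf f)\|$ are at most $3\beta\sqrt{Km}$, and $\|\boldsymbol\Pi\mathbf f\|^2=(1+o(1))m$. On this event,

$$|Y|\ge|X|/(4\sqrt\beta)-|\zeta|,$$

where $\zeta\sim\mathcal N(0,1)$ is the component of $\mathbf f$ along $\boldsymbol\Pi(\mathbf r-X\mathbf f)$.

Let the sensor vote for $j$ when $|Y|>u_0$. Fix $p_0>0$. Choosing first $u_0$ large and then $\beta$ small makes each vote wrong with probability at most $p_0$, because $X\neq0$ almost surely. The votes for a given index are independent. Their majority is wrong with probability at most $(4p_0)^{S'/2}$, which is below $N^{-2}$ for a sufficiently small $p_0$. A union bound over $j$ finishes the proof. ∎

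## IV. MAIN RESULTS

We give three theorems, all under (A1) and (A2). The first reduces low-degree recovery to the likelihood ratio (2). The second gives the number of sensors and its dependence on the noise. The third treats a fixed number of sensors.

**Theorem 1:** Fix $\gamma\in(0,1)$, and put $\delta=\gamma\theta(1-\theta)/5$.

(a) If $\Pr\{\ell(\sqrt\alpha\,\mathbf a+\mathbf Z)>(1-\gamma)\ln(N/K)\}\le N^{-\gamma}$, then every decoder of degree at most $N^{\delta/2}$ satisfies

$$\mathrm{err}(g)\ge1-CN^{-\delta}.$$

(b) If $\Pr\{\ell(\sqrt\alpha\,\mathbf a+\mathbf Z)\ge(1+\gamma)\ln(N/K)\}\to1$, then a decoder of degree zero outputs a set $\mathcal T$ with $\mathbb E|\mathcal T\triangle\mathcal I|=o(K)$. In particular, its error tends to zero.

*Proof:* (a) Let $\mathcal Y$ be the event that $(\mathbf r,K,[N])$ has level zero. Given the signals, $\|\mathbf r_s\|^2$ has the law of $V_s\chi^2_M$. Bernstein's inequality therefore gives $\Pr(\mathcal Y^c)\le N^{-1}$. The received vectors alone are independent of $\mathcal I$.

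Put $b_j=\bar v_j1_{\mathcal Y}$, with goodness defined relative to $\mathbf r$. Proposition 1 with $d=D$, together with (7), gives

$$\mathbb E[b_jg_j^2]\le32N^{-\delta}\,\mathbb Eg_j^2 .$$

By symmetry among the columns, (R2), and Lemma 3 with $p=1$,

$$\mathbb E[v_j-b_j]\le3N^{-\delta}K/N .$$

We may assume $\mathbb Eg_j^2<\infty$. Apply the Cauchy–Schwarz inequality separately to $\mathbb E[b_jg_j]$ and $\mathbb E[(v_j-b_j)g_j]$. Since $\mathbb Eb_j\le K/N$,

$$\big(\mathbb E[v_jg_j]\big)^2\le CN^{-\delta}\,\frac KN\,\mathbb Eg_j^2 .$$

It follows that $\mathbb E(g_j-v_j)^2\ge(1-CN^{-\delta})K/N$. Summing over $j$ proves (a).

(b) Let $\mathbf f_{s,j}$ be the $j$th column of $\mathbf F_s$. Form the matched-filter outputs $z_{s,j}=\langle\mathbf r_s,\mathbf f_{s,j}\rangle/\|\mathbf r_s\|$, and put

$$\mathcal T=\{j:\ \ell(z_{1,j},\dots,z_{S,j})\ge(1+\gamma/2)\ln(N/K)\}. \tag{19}$$

This decoder has degree zero. For an inactive index, the outputs have the law of $\mathbf Z$, and $\mathbb Ee^{\ell(\mathbf Z)}=1$. By Markov's inequality, the expected number of false indices is at most $N(N/K)^{-1-\gamma/2}=o(K)$.

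For an active index with coefficients $\mathbf a$, put $\mathbf r_s'=\mathbf r_s-a_s\mathbf f_{s,j}$. Then

$$z_{s,j}=\frac{a_s\|\mathbf f_{s,j}\|^2+\|\mathbf r_s'\|\,Z_s}{\|\mathbf r_s\|},\qquad Z_s=\frac{\langle\mathbf r_s',\mathbf f_{s,j}\rangle}{\|\mathbf r_s'\|}.$$

The $Z_s$ are independent standard Gaussian variables, independent of $\mathbf a$. Concentration of the norms gives $\max_s|z_{s,j}-\sqrt\alpha\,a_s-Z_s|\le K^{-1/4}N^{o(1)}$ with probability tending to one. The Lipschitz property of $\ell$ then gives $\Pr\{j\in\mathcal T\mid j\in\mathcal I\}\to1$. ∎

Part (b) is a standard thresholding argument, and related matched-filter decoders appear in [2], [4], [5]. The new statement is part (a). It permits any dependence among the sensors' coefficients at a given index, and it includes the noiseless case.

**Theorem 2:** Let the non-zero coefficients be i.i.d. copies of a fixed random variable $X$ satisfying (A2). Let $\alpha=M/(K+\sigma^2)$ stay in a compact subset of $(0,\infty)$. With an independent $Z\sim\mathcal N(0,1)$, define

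$$\psi(\alpha)=D_{\mathrm{KL}}\big(\sqrt\alpha X+Z\,\big\|\,Z\big),\qquad S^*=\frac{\ln(N/K)}{\psi(\alpha)} .$$

Fix $\eta\in(0,1)$.

(a) If $S\le(1-\eta)S^*$, there is a constant $c>0$ such that every decoder of degree at most $N^c$ has error at least $1-N^{-c}$.

(b) If $S\ge(1+\eta)S^*$, a decoder of degree zero has error tending to zero. If also $M\ge K$ and $\sigma^2=o(K)$, the support can be found exactly, with probability tending to one, using polynomial time and evaluations of the scalar version of (2).

(c) If $\liminf M/K>1$ and $\sigma^2=o(K)$, a decoder using exhaustive search finds the support with probability tending to one from only $\lceil\eta\ln N\rceil$ sensors. If $\sigma=0$ and $M\ge K+1$, one sensor suffices almost surely.

*Proof:* The maximum-entropy property of the Gaussian law and convexity of relative entropy give

$$\tfrac12\big(\alpha-\ln(1+\alpha)\big)\le\psi(\alpha)\le\alpha/2. \tag{20}$$

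Thus $S^*=\Theta(\ln N)$. The variable $\ell(\sqrt\alpha\,\mathbf a+\mathbf Z)$ is a sum of $S$ independent terms with mean $\psi(\alpha)$. By (3) for one sensor, these terms are uniformly subexponential. For $S=O(\ln N)$, Bernstein's inequality gives

$$\Pr\Big\{\big|\ell(\sqrt\alpha\,\mathbf a+\mathbf Z)-S\psi(\alpha)\big|>\tfrac\eta4\ln(N/K)\Big\}\le N^{-c}.$$

Part (a) now follows from Theorem 1(a) with a sufficiently small $\gamma$. For (b), apply Theorem 1(b) to $\lceil(1+\eta/2)S^*\rceil$ sensors. This leaves $\Omega(\ln N)$ sensors for Proposition 2.

For (c), take $S_0=\lfloor(\eta/2)\ln N\rfloor$ sensors. Choose the $K$-set $\mathcal J$ that minimizes their total least-squares residual, which is the statistic used in [1]. Given the signals, the residual of sensor $s$ has the law of

$$\Big(\sigma^2+\sum_{j\in\mathcal I\setminus\mathcal J}x_s(j)^2\Big)\chi^2_{M-K}.$$

Put $n=S_0(M-K)$. With probability tending to one, the total residual of $\mathcal I$ is at most $2\sigma^2n$.

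Fix $\beta>0$. Since $X\ne0$ almost surely, with probability tending to one every set of at least $\beta K$ active coefficients at every sensor has energy at least $c_\beta K$. We use the bound $\Pr\{\chi_n^2\le un\}\le(eu)^{n/2}$. On the preceding event, the probability that some $\mathcal J$ with $|\mathcal I\setminus\mathcal J|\ge\beta K$ has residual at most $2\sigma^2n$ is at most

$$\Big(\frac{eN}K\Big)^K\Big(\frac{2e\sigma^2}{c_\beta K}\Big)^{n/2}\to0 .$$

The chosen set therefore has $o(K)$ errors in probability. Proposition 2 removes them with the remaining sensors.

Finally, let $\sigma=0$ and $M\ge K+1$. For each $K$-set $\mathcal J\ne\mathcal I$, the vector $\mathbf r_1$ contains a non-zero multiple of a Gaussian column independent of the columns in $\mathcal J$. It almost surely lies outside their span. ∎

For standard Gaussian coefficients, the lower bound in (20) is an equality, and (19) simply thresholds $\sum_sz_{s,j}^2$. Gaussian coefficients thus need the most sensors, namely

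$$S^*=\frac{2\ln(N/K)}{\alpha-\ln(1+\alpha)} . \tag{21}$$

At $M=K+1$ and $\sigma^2=o(K)$, this is $(2/(1-\ln2)+o(1))\ln(N/K)$, or about $6.52\ln(N/K)$.

Formula (21) also gives the cost of noise. If the noise variance rises from $\sigma_1^2$ to $\sigma_2^2$ within the range of Theorem 2, the threshold is multiplied by

$$\frac{f\big(M/(K+\sigma_1^2)\big)}{f\big(M/(K+\sigma_2^2)\big)},\qquad f(u)=\ln(1+u)-u .$$

The same function, with different arguments, appears in the sufficient condition of [1, Theorem 2]. Here the ratio is asymptotically both necessary and sufficient for low-degree decoders.

The conditions in [3] concern decoding without a computational restriction. The papers [4], [5] determine the order $(K/M)^2\ln N$ of the number of sensors for $M<K/2$ and $M$ at least polylogarithmic, with unspecified constants. Linear sparsity with a fixed number of sensors is studied in [6], and by the replica method in [7]. The noiseless statement in Theorem 2(c) is known; see [2]. We include part (c) to show that the obstruction in part (a) can lie an unbounded factor above the information-theoretic requirement.

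**Theorem 3:** Let $S\ge1$ be fixed, and let $\mathbf a$ have a fixed law on $\{-1,1\}^S$. Suppose that, for a fixed $R>0$,

$$SM=(R+o(1))(K+\sigma^2)\ln(N/K).$$

If $R<2$, there is a constant $c>0$ such that every decoder of degree at most $N^c$ has error at least $1-N^{-c}$. If $R>2$, a decoder of degree zero has error tending to zero.

*Proof:* Bound the expectation in (2) above by its largest exponential, and below by the term belonging to the true $\mathbf a$. This gives

$$\big|\ell(\sqrt\alpha\,\mathbf a+\mathbf Z)-\alpha S/2\big|\le\sqrt{\alpha S}\,\|\mathbf Z\|+C .$$

Here $\alpha S/2=(R/2+o(1))\ln(N/K)$. For each fixed $\eta>0$, the right side exceeds $\eta\ln(N/K)$ with probability at most $N^{-c}$. Theorem 1 gives both statements. ∎

With $S=1$ and $a_1=1$, Theorem 3 concerns ordinary sparse linear regression. The closest earlier result is due to Bandeira et al. [10]. For $\sigma^2=o(K)$, they showed that thresholding achieves approximate recovery when $R>2$, and they found the low-degree threshold for *detecting* the signal. That detection threshold approaches $2$ only as $\theta\to0$, and it is zero for $\theta\ge1/2$. Related detection-based bounds appear in [11].

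Theorem 3 treats recovery directly and reaches the constant $2$ for every $\theta\in(0,1)$. Its degree range is smaller than the range $o(K)$ in [10]. Sharp low-degree estimation thresholds were obtained in [9] for planted submatrix, dense subgraph, spiked Wigner and block models, using orthogonal expansions. To our knowledge, the corresponding sharp threshold was not known for sparse regression or for the MSS.

## V. CONCLUSIONS AND FUTURE WORKS

For Gaussian sensing matrices, a random support of size $N^{\theta+o(1)}$, i.i.d. subgaussian coefficients and $M/(K+\sigma^2)$ of constant order, we determined the number of sensors at which low-degree support recovery becomes possible. A matched filter attains this number. When $M\ge K$ and $\sigma^2=o(K)$, an arbitrarily small additional fraction of sensors gives exact recovery. The same lower-bound argument gives the sharp low-degree recovery threshold for sparse regression with coefficients of modulus one.

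The lower bounds apply to the decoders of Definition 1 under mean squared error. They do not exclude every efficient algorithm. In particular, lattice reduction can exploit discrete coefficients when the noise is zero or extremely small [13]. It remains open to derive (21) from a standard complexity assumption, and to raise the degree in Theorem 1(a) to nearly $K$. Signals with both a shared and an individual support set are another natural case for the induction of Section III.
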